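# The Least Order of an ODE That Stabilizes a Diffusion-Reaction PDE with Uniform Input and Flux Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a linear Ordinary Differential Equation (ODE) needs to stabilize a scalar diffusion-reaction Partial Differential Equation (PDE) on the unit interval with Dirichlet-Neumann boundary conditions. The ODE measures the flux at the Dirichlet end and applies a spatially uniform input, and direct feedthrough is allowed. For unit diffusivity and every $n\ge0$, a stabilizing ODE of order $n$ exists if and only if the reaction coefficient is less than $\rho_n^2$. Here $\rho_n$ is the first positive zero of a Toeplitz determinant of Bessel functions of size $2n+1$. Below this threshold, a stabilizing ODE is found by solving $2n+1$ linear equations. For any positive polynomial diffusivity, we characterize the threshold for all sufficiently large $n$ and find the least order up to a bounded error. As the reaction coefficient grows, the number of states per unstable mode tends to $\pi/(2\kappa)=2.370\ldots$, where $\kappa$ is the Laplace limit. The proofs rest on a necessary and sufficient condition for fixed-order stabilization of scalar plants with simple real poles and positive residues.

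**Keywords:** Partial Differential Equations, Ordinary Differential Equations, Stabilization, Fixed-Order Control, Bessel Functions.

## 1. Introduction

A process that evolves in space and time is often attached to a device with finitely many states, such as an actuator, a well-mixed reactor or a controller. Das et al. (2018) describe such systems as a PDE and an ODE joined through a constant matrix $L$, and certify stability by Linear Matrix Inequalities (LMIs). In their second example, the boundary flux of a diffusion-reaction process drives a fourth-order ODE, whose output acts uniformly on the domain. For Dirichlet-Neumann boundary conditions, they report stability up to the reaction coefficient $2.467$. This is the threshold $\pi^2/4$ of the uncoupled PDE. We ask how far the *best* ODE of a given order can move that threshold.

For $s\in[0,1]$, the PDE in this paper is the scalar equation

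$$
\begin{aligned}
&\dot z(s,t)=\big(\alpha(s)z_s(s,t)\big)_s+\lambda z(s,t)+u(t),\\
&z(0,t)=z_s(1,t)=0,\qquad y(t)=\alpha(0)z_s(0,t).
\end{aligned}\tag{1}
$$

The diffusivity $\alpha$ is a polynomial that is positive on $[0,1]$. The example above has $\alpha=1$. The ODE and the interconnection are

$$
\dot x=Ax+Bv,\qquad w=Cx,\qquad
\begin{bmatrix}v\\u\end{bmatrix}=\begin{bmatrix}L_1&L_2\\L_3&L_4\end{bmatrix}\begin{bmatrix}w\\y\end{bmatrix},\tag{2}
$$

with $x(t)\in\mathbb R^n$. We call (1) *stabilizable at order $n$* if some choice of $A,B,C,L$ makes (1)-(2) exponentially stable on $\mathbb R^n\times L_2[0,1]$.

Finite-dimensional stabilization of parabolic equations goes back to Curtain (1982) and Sakawa (1983), among others. A sufficient order can be computed by LMIs (Katz and Fridman, 2020; Lhachemi and Prieur, 2022) or by small-gain arguments (Grüne and Meurer, 2021); see also Bajodek et al. (2023). These methods do not show that smaller controllers are impossible. The parity interlacing argument of Youla et al. (1974) does give a lower bound. For $\alpha=1$ it yields the necessary condition $\lambda<(n+1)^2\pi^2$, or about one state per unstable mode.

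Exact answers are rare, because the stabilizing controllers of fixed order form a nonconvex set. Blondel et al. (2012) solve the case in which the closed-loop polynomial obeys a single affine constraint, which corresponds to a plant with $n+2$ poles. Multiple roots are central to their solution. Burke et al. (2006) prove local optimality of a design with one multiple root, and Mazanti et al. (2021) prove dominance of a real root of maximal multiplicity for retarded delay equations. Our controller uses the same idea. The main task is to prove that no other ODE of the same order does better.

The contributions of this paper are the following. For $\alpha=1$ and every $n\geq0$, we show that (1) is stabilizable at order $n$ if and only if $\lambda<\rho_n^2$, where $\rho_n$ is the first positive zero of

$$
D_{2n+1}(\rho)=\det\big[J_{\frac12+j-i}(\rho)\big]_{i,j=0}^{2n}.\tag{3}
$$

For each fixed $\alpha$, we show that the least stabilizing order satisfies

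$$
n_*(\lambda)=\frac{\ell\sqrt\lambda}{2\kappa}-\frac{3\log\lambda}{16\sqrt{1+\kappa^2}}+O(1),\qquad\lambda\to\infty.\tag{4}
$$

Here $\ell=\int_0^1\alpha^{-1/2}\,\mathrm ds$, and the Laplace limit $\kappa=0.66274\ldots$ is the positive zero of

$$
\Theta(r)=\sqrt{1+r^2}+\log\frac{r}{1+\sqrt{1+r^2}}.
$$

Both results come from a criterion for plants with simple real poles and positive residues. To our knowledge, the criterion and the two results are new.

Section 2 reduces stability to the location of zeros of a characteristic function. Section 3 proves the criterion, and Section 4 rewrites it for (1) in terms of entire functions. Section 5 determines the threshold. Section 6 contains examples and Section 7 concludes. Three technical proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation

Throughout, $m=2n+1$ and $\zeta$ is the Laplace variable. The Bessel and modified Bessel functions are $J_\nu$ and $I_\nu$. The space of real square-summable sequences is $l_2$, and $H_0^m$ is the usual Sobolev space. We write $f\lesssim g$ if $f\le Cg$ with $C$ depending only on $\alpha$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

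### 2.2 PDE-ODE Coupled System

*A. PDE Model.* Let $\mathcal Lz=-(\alpha z_s)_s$ with $z(0)=z_s(1)=0$. It has eigenvalues $0<\mu_1<\mu_2<\cdots$ and orthonormal eigenfunctions $\phi_j$. Let $\psi(s,\mu)$ solve $-(\alpha\psi_s)_s=\mu\psi$ with $\psi(1)=1$ and $\psi_s(1)=0$. Define

$$
\Delta(\mu)=\psi(0,\mu),\qquad\Gamma(\mu)=\int_0^1\psi(s,\mu)\,\mathrm ds,\qquad c_j=\frac{\alpha(0)^2\phi_j'(0)^2}{\mu_j}>0.
$$

The zeros of $\Delta$ are the $\mu_j$, and they are simple. After the Liouville transformation, the classical Sturm-Liouville asymptotics (Levitan and Sargsjan, 1991, Ch. 1) give, with a constant $c>0$,

$$
\begin{gathered}
\omega_j:=\sqrt{\mu_j}=\frac\pi\ell\Big(j-\frac12\Big)+O(1/j),\qquad c_j\asymp1,\\
\Delta(\omega^2)=c\cos\ell\omega+O\big(e^{\ell|\operatorname{Im}\omega|}/|\omega|\big).
\end{gathered}\tag{5}
$$

For $\alpha=1$ we have $\omega_j=\pi(j-\frac12)$, $c_j=2$, $\Delta(\omega^2)=\cos\omega$ and $\Gamma(\omega^2)=\sin\omega/\omega$.

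*B. ODE Model and Interconnection.* Eliminating $v$ and $w$ from (2) gives

$$
\dot x=A_ox+B_oy,\qquad u=C_ox+L_4y,
$$

where $A_o=A+BL_1C$, $B_o=BL_2$ and $C_o=L_3C$. Put

$$
p(\zeta)=\det(\zeta I-A_o),\qquad q(\zeta)=-p(\zeta)\big(C_o(\zeta I-A_o)^{-1}B_o+L_4\big).
$$

We call real polynomials $(p,q)$ a *pair of order $n$* if $p$ is monic of degree $n$ and $\deg q\le n$. Every such pair is realized by an ODE in companion form.

### 2.3 Spectral Stability Condition

**Lemma 1.** *The system (1)-(2) generates an analytic semigroup. Its eigenvalues are the zeros of*

$$
F(\zeta)=p(\zeta)\Delta(\lambda-\zeta)+q(\zeta)\Gamma(\lambda-\zeta),\tag{6}
$$

*and it is exponentially stable if and only if $F$ has no zero with $\operatorname{Re}\zeta\ge0$. Moreover,*

$$
\frac{\Gamma(\lambda-\zeta)}{\Delta(\lambda-\zeta)}=\sum_j\frac{c_j}{\zeta-a_j},\qquad a_j:=\lambda-\mu_j.
$$

*Proof.* See Appendix A. ∎

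Replacing $\lambda,p(\zeta),q(\zeta)$ by $\lambda-\sigma,p(\zeta+\sigma),q(\zeta+\sigma)$ moves every eigenvalue by $-\sigma$. In particular, stabilizability at order $n$ is preserved when $\lambda$ decreases.

## 3. Fixed-Order Stabilization of Plants with Positive Residues

In this section the plant is any function

$$
G(\zeta)=\sum_j\frac{c_j}{\zeta-a_j},\qquad a_1>a_2>\cdots,\quad c_j>0,\quad\sum_j\frac{c_j}{1+|a_j|}<\infty.\tag{7}
$$

Either $a_j\to-\infty$, or the sum is finite with at least $n+2$ terms.

**Definition 2.** The *closed-loop roots* of a pair $(p,q)$ are the zeros of $p+qG$ outside $\{a_j\}$, together with those $a_j$ at which $q$ vanishes. The pair is *stabilizing* if all of them have negative real part.

For (1), the closed-loop roots are exactly the zeros of (6).

### 3.1 A Class of Quadratic Forms

Let $\mathcal H_n$ be the space of real sequences with $\|\xi\|^2=\sum_jc_j(1+|a_j|)^m\xi_j^2<\infty$. For $0\le i\le n$ and a real polynomial $h$ of degree at most $m$, define

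$$
M_i(\xi)=\sum_jc_ja_j^i\xi_j,\qquad R_\xi(\zeta)=\sum_j\frac{c_j\xi_j}{\zeta-a_j},\qquad E_h(\xi,\eta)=\sum_jc_jh(a_j)\xi_j\eta_j.
$$

We write $E_h(\xi)=E_h(\xi,\xi)$. The functionals $M_i$ are bounded on $\mathcal H_n$ by (7) and the Cauchy-Schwarz inequality. Let

$$
\mathcal N_n=\{\xi\in\mathcal H_n:\ M_0(\xi)=\cdots=M_n(\xi)=0\}.
$$

Neither space changes when a constant is added to all the $a_j$. We use four elementary facts.

**(P1)** The $M_i$ are independent on sequences supported in $\{1,\dots,n+1\}$. Hence $\mathcal N_n\ne\{0\}$, and its finitely supported elements are dense in it.

**(P2)** $E_h(\xi,\cdot)$ vanishes on $\mathcal N_n$ if and only if it is a combination of the $M_i$. This means that $h(a_j)\xi_j=q(a_j)$ for all $j$, for some $q$ with $\deg q\le n$.

**(P3)** If $i\le n$ and $M_0(\xi)=\cdots=M_{i-1}(\xi)=0$, then $\zeta^iR_\xi(\zeta)=\sum_jc_ja_j^i\xi_j/(\zeta-a_j)$. Hence $\zeta^{i+1}R_\xi(\zeta)\to M_i(\xi)$ as $\zeta\to+\infty$.

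**(P4)** If $h$ is monic of degree $m$, then $-E_h$ differs from $\|\cdot\|^2$ by a compact form. So if $E_h$ is negative definite on $\mathcal N_n$, then $-E_h$ is coercive there, and it stays coercive under small changes of $h$.

**Definition 3.** A polynomial is *admissible* if it has the form $h(\zeta)=\zeta\prod_{i=1}^n(\zeta^2+b_i)$ with all $b_i\ge0$. The *roots* of a sequence $\xi\neq0$ are the zeros of $R_\xi$ outside $\{a_j\}$, together with those $a_j$ for which $\xi_j=0$.

### 3.2 Location of the Roots

**Lemma 4.** *Let $h$ be admissible and $E_h\le0$ on $\mathcal N_n$. Suppose that $\xi\in\mathcal H_n$ is nonzero, that $M_i(\xi)=0$ for $i<n$, and that $E_h(\xi,\cdot)$ vanishes on $\mathcal N_n$. Then every root of $\xi$ is real and negative.*

*Proof.* We divide out a root, as one does for orthogonal polynomials. Let $\beta$ be a root and put $\eta_j=\xi_j/(a_j-\beta)$. If $\beta=a_k$, define the missing entry $\eta_k$ by $M_0(\eta)=0$. In both cases $\xi_j=(a_j-\beta)\eta_j$ for all $j$, and $M_0(\eta)=0$.

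Since $M_{i+1}(\eta)=\beta M_i(\eta)+M_i(\xi)$, the real and imaginary parts of $\eta$ lie in $\mathcal N_n$. Thus $E_h(\xi,\bar\eta)=0$, that is,

$$
\sum_jc_ja_jh(a_j)|\eta_j|^2=\beta\sum_jc_jh(a_j)|\eta_j|^2.
$$

Because $M_0(\eta)=0$, the sequence $\eta$ has at least two nonzero entries. Also $ah(a)>0$ for real $a\ne0$. So the left side is positive. The sum on the right is real and nonpositive. Hence $\beta<0$. ∎

**Lemma 5.** *Let $h$ be admissible and $E_h$ negative definite on $\mathcal N_n$. There is exactly one pair $(p,q)$ of order $n$ for which the only singularities of $(p+qG)/h$ are simple poles at points $a_j$. It satisfies*

$$
p+qG=hR_\xi,\qquad q(a_j)=h(a_j)\xi_j,\tag{8}
$$

*where all roots of $\xi$ are real and negative.*

*Proof.* Choose a sequence with $M_0=\cdots=M_{n-1}=0$ and $M_n=1$. By (P4), we can subtract an element of $\mathcal N_n$ to obtain $\xi$ with $E_h(\xi,\cdot)=0$ on $\mathcal N_n$. Lemma 4 applies to $\xi$, and (P2) provides $q$. Each term of

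$$
hR_\xi-qG=\sum_jc_j\frac{h(\zeta)\xi_j-q(\zeta)}{\zeta-a_j}\tag{9}
$$

is a polynomial of degree at most $2n$. The sum is therefore such a polynomial, which we call $p$. As $\zeta\to+\infty$, we have $G\to0$ and $\zeta^{n+1}R_\xi\to1$. So $p$ is monic of degree $n$.

For uniqueness, let $(\tilde p,\tilde q)$ be the difference of two such pairs, so that $\deg\tilde p<n$. Write the residues of $\tilde R=(\tilde p+\tilde qG)/h$ as $c_j\eta_j$. Then $h(a_j)\eta_j=\tilde q(a_j)$, and so $\eta\in\mathcal H_n$. By (9) for $\eta$ and $\tilde q$, the entire function $\tilde R-R_\eta$ is a strictly proper rational function. It is therefore zero.

Now $\zeta^{n+1}R_\eta\to0$ as $\zeta\to+\infty$, so $\eta\in\mathcal N_n$ by (P3). Then $E_h(\eta)=0$ by (P2). Hence $\eta=0$, and $\tilde p=\tilde q=0$. ∎

### 3.3 Condition for Stabilizability

**Theorem 6.** *The plant (7) has a stabilizing pair of order $n$ if and only if $E_h$ is negative definite on $\mathcal N_n$ for some admissible $h$.*

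*Proof. Sufficiency.* By (P4), the form stays negative definite when each $a_j$ is replaced by $a_j+\sigma$ with $\sigma>0$ small. Apply Lemma 5 to this shifted plant. By (8), each closed-loop root is a zero of $h$ or a root of $\xi$, so it lies in $\operatorname{Re}\zeta\le0$. Shifting back gives a stabilizing pair.

*Necessity, Step 1: truncation.* Let $(p,q)$ be stabilizing. In every right half-plane, $\sum_jc_j/|\zeta-a_j|\to0$ as $|\zeta|\to\infty$, so such a half-plane contains finitely many closed-loop roots. Choose $\sigma>0$ such that $\Omega=\{\operatorname{Re}\zeta\ge-\sigma\}$ contains none.

Let $G_k$ be the sum of the first $k$ terms of (7). If (7) is finite, take all terms. Outside a disc independent of $k$, we have $|qG_k/p|<1$ on $\Omega$. On the remaining compact part of $\Omega$, the functions $(p+qG_k)\prod_{a_j\ge-\sigma}(\zeta-a_j)$ converge uniformly to a function without zeros. So for large $k$, all $k+n$ closed-loop roots for $G_k$ lie in $\operatorname{Re}\zeta<-\sigma$.

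Fix such a $k$. Perturb $(p,q)$ slightly, so that $\deg q=n$ and $q$ vanishes at no $a_j$ and at no zero of $p$. For a suitable small real $\epsilon$, the function

$$
f=G_k+p/q+\epsilon
$$

then has $k+n$ simple zeros, all in $\operatorname{Re}\zeta<-\sigma$. Its value at infinity is finite and nonzero.

*Step 2: counting zeros.* Let $f$ have $r_c$ nonreal zeros, and $r_\pm$ real zeros with $\pm f'>0$. Along the real line, $f$ changes sign upwards as often as downwards. It changes upwards at every $a_j$ with $j\le k$, and it has at most $n$ other real poles. Hence $k+r_+\le r_-+n$. Since $r_c+r_++r_-=k+n$, we obtain $r_c+2r_+\le2n$.

Following the factorization of generalized Nevanlinna functions (Dijksma et al., 2000), we collect these exceptional zeros $\beta$ of $f$ in a polynomial:

$$
h_k(\zeta)=(\zeta+\sigma)\prod_{\beta\notin\mathbb R}(\zeta-\beta)\prod_{\beta\in\mathbb R,\ f'(\beta)>0}(\zeta-\beta)^2.
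$$

Its degree is at most $m$, and $h_k\le0$ on $(-\infty,-\sigma]$.

*Step 3: a residue identity.* Let $\xi\in\mathcal N_n$ be supported in $\{1,\dots,k\}$. Then $R_\xi=O(\zeta^{-n-2})$, so $h_kR_\xi^2/f=O(\zeta^{-3})$. The residues of this rational function sum to zero, and its residue at $a_j$ is $c_jh_k(a_j)\xi_j^2$. Thus

$$
E_{h_k}(\xi)=-\sum_{\substack{\beta\in\mathbb R,\ f(\beta)=0\\ f'(\beta)<0}}\frac{h_k(\beta)R_\xi(\beta)^2}{f'(\beta)}\le0.
$$

*Step 4: the limit.* The zeros of $h_k$ have real part at most $-\sigma$, so the coefficients of $h_k/h_k(0)$ are bounded. A subsequence converges to a polynomial $h_\infty$ with $h_\infty(0)=1$ and all zeros in $\operatorname{Re}\zeta\le-\sigma$. By (P1), $E_{h_\infty}\le0$ on $\mathcal N_n$. In particular, $h_\infty$ is not constant.

The coefficients of $h_\infty$ are positive, so its even part is at least $1$ on $\mathbb R$. Its odd part $h_o$ therefore satisfies $E_{h_o}\le-E_1$ on $\mathcal N_n$. By the Hermite-Biehler theorem, $h_o$ is a positive multiple of $\zeta\prod_{i=1}^r(\zeta^2+b_i)$, with $b_i>0$ and $r\le n$.

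Put $h=h_o\,(1+\delta\zeta^2)^{n-r}$. For small $\delta>0$, we have $h-h_o\le\frac12$ on $(-\infty,a_1]$. Hence $E_h\le-\frac12E_1$ on $\mathcal N_n$, and a positive multiple of $h$ is admissible. ∎

*Remark.* In general the $b_i$ cannot be taken to be zero. Let $n=1$, $(a_j)=(2,0,-1)$ and $c_j=1$. Then $\mathcal N_1$ is spanned by $(1,-3,2)$, and $E_h=4-2b_1$ on this vector. Section 5 shows that, for (1) with $\alpha=1$, the choice $h=\zeta^m$ always suffices.

## 4. Fundamental Identities

We return to (1), so that $a_j=\lambda-\mu_j$. For $\xi\in l_2$, define the entire function

$$
T_\xi(\mu)=\Delta(\mu)\sum_j\frac{c_j\xi_j}{\mu_j-\mu}.
$$

The roots of $\xi$ are the zeros of $\zeta\mapsto T_\xi(\lambda-\zeta)$. Let $\mathcal W$ be the space of real entire functions $T$ for which $\omega T(\omega^2)$ has exponential type at most $\ell$ and belongs to $L_2(\mathbb R)$.

**Lemma 7.** *The map $\xi\mapsto T_\xi$ is a bijection from $l_2$ onto $\mathcal W$. There are numbers $\gamma_j\asymp\mu_j$ such that*

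$$
c_j\xi_j^2=\gamma_jT_\xi(\mu_j)^2,\qquad\sum_jc_j\xi_j^2\asymp\int_0^\infty T_\xi(\mu)^2\sqrt\mu\,\mathrm d\mu.\tag{10}
$$

*If $\xi\in\mathcal N_n$, then $(\lambda-\mu)^nT_\xi$ is the image of $(a_j^n\xi_j)$. If $T$ is real entire and $\mu^{n+1}T\in\mathcal W$, then $T=T_\xi$ with $\xi\in\mathcal N_n$.*

*Proof.* We use the following theorem (Levin, 1996, Lecture 22). Let $S$ be entire of exponential type with simple, separated zeros $z_k$, and suppose that $|S(\omega)|\asymp e^{\ell|\operatorname{Im}\omega|}$ for large $|\operatorname{Im}\omega|$. Then $|S'(z_k)|\asymp1$. Moreover, $(y_k)\mapsto S(\omega)\sum_ky_k/(\omega-z_k)$ is an isomorphism from the square-summable sequences onto the functions in $L_2(\mathbb R)$ of exponential type at most $\ell$.

By (5), the theorem applies to $S(\omega)=\Delta(\omega^2)$. Restricting it to odd functions and using

$$
\omega T_\xi(\omega^2)=-\tfrac12S(\omega)\sum_jc_j\xi_j\Big(\frac1{\omega-\omega_j}+\frac1{\omega+\omega_j}\Big)
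$$

gives the bijection and (10), with $\gamma_j=1/(c_j\Delta'(\mu_j)^2)$.

If $(\mu_j\xi_j)\in l_2$, then $T_{(\mu_j\xi_j)}-\mu T_\xi=M_0(\xi)\Delta$. Iterating this identity proves the statement about $\xi\in\mathcal N_n$.

Finally, if $\mu^{n+1}T\in\mathcal W$, then $\mu^iT\in\mathcal W$ for all $0\le i\le n+1$. Write $T=T_\xi$. Comparing values at the $\mu_j$ shows that $\mu^iT$ is the image of $(\mu_j^i\xi_j)$. The same identity now gives $\xi\in\mathcal N_n$. ∎

For constant diffusivity, the norm equivalence becomes an equality.

**Lemma 8.** *Let $\alpha=1$. The map $\xi\mapsto\varphi(r)=\sum_j\xi_j\cos\omega_j(1-r)$ is a bijection from $\mathcal N_n$ onto the odd functions in $H_0^m(-1,1)$. For $0\le i\le m$,*

$$
\sum_jc_j\mu_j^i\xi_j^2=2\int_{-1}^1|\varphi^{(i)}|^2\,\mathrm dr=\frac1\pi\int_0^\infty\mu^iT_\xi(\mu)^2\sqrt\mu\,\mathrm d\mu.\tag{11}
$$

*Proof.* We have $\cos\omega_j(1-r)=(-1)^{j-1}\sin\omega_jr$. So the series with $\xi\in\mathcal H_n$ are the Fourier series of those functions in $H^m_{\rm loc}(\mathbb R)$ that are odd about $0$ and even about $1$. Their odd derivatives of order less than $m$ vanish at $1$. Their even derivatives of order at most $2n$ vanish there exactly when $\xi\in\mathcal N_n$. This gives the bijection, and Parseval's identity gives the first equality.

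Termwise integration gives $\int_{-1}^1\varphi(r)\sin\omega r\,\mathrm dr=\omega T_\xi(\omega^2)$. The second equality is Plancherel's identity for the extension of $\varphi$ by zero. ∎

## 5. The Stabilization Threshold

### 5.1 The Critical Reaction Coefficient

The choice $h=\zeta^m$ gives the form

$$
E^\lambda(\xi)=\sum_jc_j(\lambda-\mu_j)^m\xi_j^2.
$$

For $\xi\ne0$, it increases with $\lambda$, is negative for $\lambda\le0$, and is positive for large $\lambda$. By (P4), the values of $\lambda$ for which it is negative definite on $\mathcal N_n$ form an open half-line.

**Definition 9.** This half-line is denoted by $(-\infty,\lambda_n)$.

**Lemma 10.** *As $n\to\infty$,*

$$
\ell\sqrt{\lambda_n}=2\kappa n+\frac{3\kappa}{4\sqrt{1+\kappa^2}}\log n+O(1).\tag{12}
$$

*Proof.* See Appendix B. ∎

### 5.2 Moments of the Extremal Sequence

Set $\lambda=\lambda_n$. Then $E^\lambda\le0$ on $\mathcal N_n$, and $E^\lambda(\xi^*)=0$ for some nonzero $\xi^*\in\mathcal N_n$. By the Cauchy-Schwarz inequality, $E^\lambda(\xi^*,\cdot)$ vanishes on $\mathcal N_n$. So the roots of $\xi^*$ are real and negative by Lemma 4. Since $T_{\xi^*}$ has order at most $1/2$, Hadamard's theorem gives, after scaling $\xi^*$,

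$$
\Pi(\zeta):=T_{\xi^*}(\lambda-\zeta)=\prod_k\Big(1+\frac\zeta{\beta_k}\Big),\qquad\beta_k>0,\quad\sum_k\frac1{\beta_k}<\infty.
$$

Define the moments $e_i=\sum_jc_ja_j^i(\xi_j^*)^2$ for $i\le m$. Then $e_m=0$. The next lemma makes $\xi^*$ an obstruction for all admissible polynomials at once.

**Lemma 11.** *There is an integer $n_0(\alpha)$, with $n_0=0$ when $\alpha=1$, such that for $n\ge n_0$ we have $e_i\ge0$ for every odd $i<m$.*

*Proof.* We treat $\alpha=1$ here and the general case in Appendix C. Put $\varrho(t)=\max(\lambda-t,0)^{1/2}\,\Pi(t)^2$. By (11), for odd $i\le m$,

$$
\pi e_i=\int_0^\infty t^i\big(\varrho(t)-\varrho(-t)\big)\,\mathrm dt.
$$

We show that the bracket changes sign only once. For $t\ge\lambda$ it is negative almost everywhere. For $0<t<\lambda$,

$$
\log\frac{\varrho(t)}{\varrho(-t)}=\Lambda(t/\lambda)\Big(2\sum_k\frac{\Lambda(t/\beta_k)}{\Lambda(t/\lambda)}-\frac12\Big),\qquad\Lambda(r):=\log\Big|\frac{1+r}{1-r}\Big|.\tag{13}
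$$

The function $\Lambda$ is positive for $r>0$. It increases on $(0,1)$ and decreases on $(1,\infty)$. Its Taylor coefficients at zero are nonnegative, so $r\Lambda'(r)/\Lambda(r)$ increases on $(0,1)$.

Let $\beta_*$ be the largest $\beta_k$ less than $\lambda$, or $0$ if there is none. For $t<\beta_*$, one of the quotients in (13) is at least $1$, so (13) is positive. On $(\beta_*,\lambda)$, every quotient is nonincreasing. For $\beta_k<\lambda$ this follows from the monotonicity of $\Lambda$, and for $\beta_k\ge\lambda$ from that of $r\Lambda'/\Lambda$.

Hence there is $t_0\in[0,\lambda]$ such that the bracket is nonnegative for $t<t_0$ and nonpositive for $t>t_0$. Since $e_m=0$, we have $t_0>0$. Subtracting $\pi t_0^{i-m}e_m=0$ gives

$$
\pi e_i=\int_0^\infty t^i\big(1-(t/t_0)^{m-i}\big)\big(\varrho(t)-\varrho(-t)\big)\,\mathrm dt\ge0.\qquad∎
$$

### 5.3 Conditions for Exponential Stabilization

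**Theorem 12.**

*(a) Let $n\ge0$ and $0<\sigma<\lambda_n-\lambda$. The $m$ linear equations*

$$
F(-\sigma)=F'(-\sigma)=\cdots=F^{(2n)}(-\sigma)=0
$$

*determine a unique pair of order $n$. All other eigenvalues of the resulting system (1)-(2) are real and less than $-\sigma$.*

*(b) Let $\alpha=1$ and $n\ge0$, or more generally let $n\ge n_0(\alpha)$. Then (1) is stabilizable at order $n$ if and only if $\lambda<\lambda_n$. The infimum of the spectral abscissa over all ODEs of order $n$ and all interconnections is $\lambda-\lambda_n$.*

*Proof.* For (a), apply Lemma 5 with $h=\zeta^m$ and reaction coefficient $\lambda+\sigma$. The condition in that lemma says that $\zeta^m$ divides $F$, and (8) gives $F=\zeta^mT_\xi(\lambda+\sigma-\zeta)$. Now shift back by $\sigma$.

For (b), sufficiency follows from (a). Let $\lambda=\lambda_n$. An admissible $h$ is a nonnegative combination of $\zeta,\zeta^3,\dots,\zeta^m$, so $E_h(\xi^*)\ge0$ by Lemma 11. By Theorem 6, no pair of order $n$ is stabilizing. The shift described after Lemma 1 extends this to $\lambda>\lambda_n$ and gives the infimum of the abscissa. ∎

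For $\alpha=1$ the threshold is explicit. It can also be tested with one operator of the class studied by Das et al. (2018). On $L_2[0,1]$, let $(\mathcal Vf)(s)=-\int_s^1f$, and let $\mathcal Q$ be the orthogonal projection onto $\{1,s^2,\dots,s^{2n}\}^\perp$. Their composition and adjoint rules show that

$$
\mathcal P_{n,\lambda}=I+\sum_{i=1}^m\binom mi(-\lambda)^i\,\mathcal Q(\mathcal V^*)^i\mathcal V^i\mathcal Q
$$

has multiplier $1$ and a polynomial semi-separable kernel. It contains no decision variables.

**Theorem 13.** *Let $\alpha=1$ and $n\ge0$. The determinant (3) has a first positive zero $\rho_n$, and the following are equivalent.*

1. *The PDE (1) is stabilizable at order $n$.*
2. *Every nonzero odd $\varphi\in H_0^m(-1,1)$ satisfies $\sum_{i=0}^m\binom mi(-\lambda)^{m-i}\int_{-1}^1|\varphi^{(i)}|^2\,\mathrm dr>0$.*
3. *The operator $\mathcal P_{n,\lambda}$ is coercive.*
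4. *$\lambda<\rho_n^2$.*

*Proof.* By (11), the sum in statement 2 equals $-\frac12E^\lambda(\xi)$. So statements 1 and 2 are both equivalent to $\lambda<\lambda_n$.

Put $f=\varphi^{(m)}$ on $[0,1]$. The conditions at $r=1$ give $\varphi^{(i)}=\mathcal V^{m-i}f$. The odd extension of $\mathcal V^mf$ lies in $H^m$ exactly when its derivatives of orders $0,2,\dots,2n$ vanish at zero, that is, when $\mathcal Qf=f$. For such $f$, the sum in statement 2 equals $2\langle f,\mathcal P_{n,\lambda}f\rangle$. The self-adjoint operator $\mathcal P_{n,\lambda}$ is the identity on $\ker\mathcal Q$, and it differs from $I$ by a compact operator. Hence statements 2 and 3 are equivalent.

It remains to show that $\lambda_n=\rho_n^2$. At $\lambda=\lambda_n$, the function $\varphi$ associated with $\xi^*$ is orthogonal, for the form in statement 2, to all odd functions in $H^m_0$. By parity it is also orthogonal to the even ones. Thus

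$$
(\partial_r^2+\lambda)^m\varphi=0,\qquad\varphi(1)=\cdots=\varphi^{(m-1)}(1)=0.\tag{14}
$$

Conversely, a nonzero odd solution of (14) makes the sum in statement 2 vanish, which forces $\lambda\ge\lambda_n$.

Write $\lambda=\rho^2>0$. The odd solutions of the differential equation have the basis $\partial_\lambda^j(\sin\rho r/\rho)$, $0\le j<m$. For $r>0$, these are nonzero multiples of $r^{j+1/2}J_{j+1/2}(\rho r)$. The boundary conditions are equivalent to $(r^{-1}\partial_r)^i\varphi=0$ at $r=1$ for $i<m$, and

$$
(r^{-1}\partial_r)^i\big[r^\nu J_\nu(\rho r)\big]=\rho^ir^{\nu-i}J_{\nu-i}(\rho r).
$$

So (14) has a nonzero odd solution exactly when $D_m(\rho)=0$. ∎

**Corollary 14.** *For every polynomial $\alpha$ that is positive on $[0,1]$, the least stabilizing order satisfies (4). Its ratio to the number of unstable modes of (1) tends to $\pi/(2\kappa)$ as $\lambda\to\infty$. Requiring $L_4=0$ increases the least order by at most one.*

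*Proof.* Decoupled stable states can be added to any ODE, so stabilizability persists when the order increases. For $\lambda\ge\lambda_{n_0}$, Theorem 12 therefore gives $n_*>n_0$ and $\lambda_{n_*-1}\le\lambda<\lambda_{n_*}$. Inverting (12) yields (4). By (5), the number of indices with $\mu_j\le\lambda$ is $\ell\sqrt\lambda/\pi+O(1)$.

For the last claim, take a stabilizing pair and replace $p$ by $(1+\epsilon\zeta)p$. After normalization, this is a pair of order $n+1$ with $L_4=0$. In the closed right half-plane, $|qG|<|p|\le|(1+\epsilon\zeta)p|$ outside a fixed disc. Inside the disc, (6) converges uniformly as $\epsilon\downarrow0$. So the new pair is stabilizing for small $\epsilon>0$. ∎

## 6. Examples

### 6.1 Dirichlet-Neumann Boundary Conditions

Let $\alpha=1$, and write $\mathsf s=\sin\rho$ and $\mathsf c=\cos\rho$. Up to factors that do not vanish for $\rho>0$, the first three determinants (3) are

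$$
\begin{aligned}
D_1&\propto\mathsf s,\\
D_3&\propto2\mathsf c\rho^2-\mathsf s\rho-\mathsf s^2\mathsf c,\\
D_5&\propto16\mathsf s\rho^6+24\mathsf c\rho^5-(60-24\mathsf s^2)\mathsf s\rho^4-36(1-2\mathsf s^2)\mathsf c\rho^3\\
&\qquad+(63-72\mathsf s^2)\mathsf s\rho^2-18\mathsf s^2\mathsf c\rho-9\mathsf s^3\mathsf c^2.
\end{aligned}
$$

Their first positive zeros give the following rounded values.

| Order $n$ | $\rho_n$ | Threshold $\lambda_n$ | Interlacing bound $(n+1)^2\pi^2$ |
|---|---|---|---|
| 0 | 3.142 | 9.87 | 9.87 |
| 1 | 4.602 | 21.17 | 39.48 |
| 2 | 6.023 | 36.28 | 88.83 |

The first three open-loop modes become unstable at $\lambda\approx2.47$, $22.21$ and $61.69$. Thus at $\lambda=22$ the PDE has one unstable mode, but every stabilizing ODE has at least two states.

### 6.2 Dirichlet Boundary Conditions

Das et al. (2018) also consider $z(0,t)=z(1,t)=0$ with $\alpha=1$. In this case additional states do not help. The part of $z$ that is odd about $s=\frac12$ is unaffected by $u$, and its largest eigenvalue is $\lambda-4\pi^2$. The even part obeys (1) on an interval of length $\frac12$, for which the thresholds are $4\lambda_n\ge4\lambda_0=4\pi^2$. The two parts form a cascade, so the threshold is $4\pi^2$ for every $n\ge0$.

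## 7. Conclusions

For the PDE (1) with unit diffusivity, the existence of a stabilizing ODE of order $n$ is equivalent to a single Wirtinger-type inequality of order $2n+1$. The threshold is the square of the first positive zero of (3). For variable diffusivity, the corresponding quadratic form gives the exact threshold at all sufficiently large orders, and the least order obeys (4).

We have not proved that $\lambda_n$ is the exact threshold at every small order when $\alpha$ varies. When $L_4=0$ is imposed, our results leave an uncertainty of one state. Vector-valued PDEs, and input-output pairs whose residues change sign, lie outside Theorem 6.

## Appendix A. Proof of Lemma 1

For every $\epsilon>0$, we have $|z_s(0)|\le\epsilon\|\mathcal Lz\|+C_\epsilon\|z\|$ on the domain of $\mathcal L$. So the system operator is a perturbation, with relative bound zero, of the self-adjoint operator $\operatorname{diag}(0,\lambda-\mathcal L)$. It generates an analytic semigroup and has compact resolvent. Exponential stability is therefore equivalent to the absence of eigenvalues in $\operatorname{Re}\zeta\ge0$.

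Put $\mu=\lambda-\zeta$. The function $\psi-\Delta(\mu)$ lies in the domain of $\mathcal L$, and so

$$
\psi=\Delta(\mu)+\mu\mathcal L^{-1}\psi.\tag{15}
$$

The PDE part of the eigenvalue equation is $\mathcal Lz=\mu z+u$. The function $\mu z+u$ solves the equation for $\psi$ and has zero derivative at $s=1$. It therefore equals $\theta\psi$ for a scalar $\theta$. Consequently,

$$
z=\theta\mathcal L^{-1}\psi,\qquad u=\theta\Delta(\mu),\qquad y=\int_0^1\mathcal Lz\,\mathrm ds=\theta\Gamma(\mu).
$$

By (15), every $\theta$ gives a solution, and $z\ne0$ when $\theta\ne0$. So $\zeta$ is an eigenvalue exactly when

$$
\det\begin{bmatrix}\zeta I-A_o&-B_o\Gamma\\-C_o&\Delta-L_4\Gamma\end{bmatrix}=p\Delta+q\Gamma=0.
$$

Finally, (15) gives $\psi/\Delta=(I-\mu\mathcal L^{-1})^{-1}1$. Taking the inner product with $1$ yields

$$
\frac{\Gamma(\mu)}{\Delta(\mu)}=\sum_j\frac{\mu_j\langle1,\phi_j\rangle^2}{\mu_j-\mu}.
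$$

Since $\mu_j\langle1,\phi_j\rangle=\alpha(0)\phi_j'(0)$, the numerators are the $c_j$. ∎

## Appendix B. Proof of Lemma 10

Put $\nu=2n$, and define the Hankel transform $\hat g(t)=\int_0^\ell g(r)J_\nu(rt)\,r\,\mathrm dr$. We use three classical results.

- *The Paley-Wiener theorem for the Hankel transform* (Griffith, 1955). Let $U$ be entire, let $U(t^2)$ have exponential type at most $\ell$, and let $\int_0^\infty y^\nu U(y)^2\,\mathrm dy<\infty$. Then $t^\nu U(t^2)=\hat g(t)$ for some $g\in L_2((0,\ell),r\,\mathrm dr)$. For every $g$ in this space, $\int_0^\infty\hat g^2\,t\,\mathrm dt=\int_0^\ell g^2\,r\,\mathrm dr$.
- *The Plancherel-Pólya inequality* (Levin, 1996, Lecture 20). If $f\in L_2(\mathbb R)$ has exponential type at most $\ell$, and the real points $t_j$ have gaps at least $\delta>0$, then $\sum_j|f(t_j)|^2\le C(\ell,\delta)\|f\|_{L_2}^2$.
- *The uniform expansion of $I_\nu$* (Olver et al., 2010, (10.41.3)). It gives $I_\nu(\nu r)^2\asymp\nu^{-1}e^{2\nu\Theta(r)}$ for $\frac12\le r\le1$ and large $\nu$.

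Let $n$ be large, let $n\le\ell\sqrt\lambda\le2n$, and put $Z=I_\nu(\ell\sqrt\lambda)^2$. We find constants $C_1,C_2>0$, depending only on $\alpha$, for which the following two statements hold.

*Step 1: if $Z\le C_1\sqrt n$, then $E^\lambda$ is negative definite on $\mathcal N_n$.*

Take a nonzero $\xi\in\mathcal N_n$ and put $U(y)=T_\xi(\lambda+y)$. Let $K=\sum_jc_ja_j^\nu\xi_j^2$. This is positive, since $\xi$ has at least two nonzero entries. By Lemma 7,

$$
K\asymp\int_0^\infty(\lambda-\mu)^\nu T_\xi(\mu)^2\sqrt\mu\,\mathrm d\mu\ge\sqrt\lambda\int_0^\infty y^\nu U(y)^2\,\mathrm dy.
$$

Thus $t^\nu U(t^2)=\hat g(t)$ with $\int_0^\ell g^2r\,\mathrm dr\lesssim K/n$. We have $|J_\nu(t)|\le I_\nu(|t|)$ for complex $t$, and $I_\nu(r)/r^\nu$ increases for $r>0$. For real $|y|\le\lambda$, the Cauchy-Schwarz inequality gives

$$
|y|^\nu U(y)^2\lesssim\frac Kn\int_0^\ell I_\nu\big(r\sqrt{|y|}\big)^2r\,\mathrm dr\lesssim\frac{KZ}{n^2}\Big(\frac{|y|}\lambda\Big)^\nu.
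$$

Let $K'$ be the part of the sum $K$ with $\mu_j<3\lambda/2$. By (5) and (10),

$$
K'\lesssim\frac{KZ}{n^2}\Big(\sum_j\mu_je^{-\nu\mu_j/\lambda}+n^32^{-\nu}\Big)\lesssim\frac{KZ}{\sqrt n}.
$$

The last step uses $\mu_j\asymp j^2$ and $\nu/\lambda\asymp1/n$. If $C_1$ is small, then $K'<K/3$, and

$$
E^\lambda(\xi)\le\lambda K'-\tfrac\lambda2(K-K')<0.
$$

*Step 2: if $Z\ge C_2\sqrt n$, then $E^\lambda$ takes a positive value on $\mathcal N_n$.*

Fix a smooth, nonnegative, nonzero function $\chi$ with compact support in $(0,1)$, and put $g(r)=\chi(n(\ell-r))$. Then $\hat g$ is even and entire of exponential type at most $\ell$, and it decays faster than any power on $\mathbb R$. Define the entire function $T$ by $T(\lambda+t^2)=t^{-\nu}\hat g(t)$. By Lemma 7, $T=T_\xi$ with $\xi\in\mathcal N_n$.

The function $t^2\hat g$ is the Hankel transform of $-g''-g'/r+\nu^2g/r^2$. The latter is $O(n^2)$ and is supported in an interval of length $1/n$. Hence

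$$
\int_0^\infty t\,\hat g^2\,\mathrm dt\lesssim n^{-1},\qquad\int_0^\infty t^5\hat g^2\,\mathrm dt\lesssim n^3.
$$

For $\mu_j>\lambda$, put $t_j=\sqrt{\mu_j-\lambda}$. These points are separated uniformly in $\lambda$, because $t_{j+1}-t_j\ge\omega_{j+1}-\omega_j$. Apply the Plancherel-Pólya inequality to $t\hat g$ and $t^2\hat g$. The negative terms of $E^\lambda(\xi)$ have total size

$$
\sum_{\mu_j>\lambda}\gamma_jt_j^2\hat g(t_j)^2\lesssim\int_0^\infty(n^2+t^2)t^2\hat g^2\,\mathrm dt\le2\int_0^\infty\Big(n^3t+\frac{t^5}n\Big)\hat g^2\,\mathrm dt\lesssim n^2.
$$

For $\mu_j\le n$ and $r$ in the support of $g$, we have $r\sqrt{a_j}=\ell\sqrt\lambda-O(1)$. In this range the logarithmic derivative $I_\nu'(x)/I_\nu(x)\le1+\nu/x$ is bounded. So the positive terms of $E^\lambda(\xi)$ sum to at least

$$
\sum_{\mu_j\le n}\gamma_ja_j\Big(\int_0^\ell g(r)I_\nu(r\sqrt{a_j})\,r\,\mathrm dr\Big)^2\gtrsim Z\sum_{\mu_j\le n}\mu_j\gtrsim n^{3/2}Z.
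$$

If $C_2$ is large, then $E^\lambda(\xi)>0$.

*Step 3: conclusion.* We have $\Theta(\frac12)<0<\Theta(1)$. Steps 1 and 2, applied at the endpoints of the range, give $n<\ell\sqrt{\lambda_n}<2n$ for large $n$.

At $\lambda=\lambda_n$ the form is negative semidefinite but not definite, so $C_1\sqrt n<Z<C_2\sqrt n$. With $r=\ell\sqrt{\lambda_n}/\nu$, this says

$$
2\nu\,\Theta(r)=\tfrac32\log\nu+O(1).
$$

Since $\Theta'(r)=\sqrt{1+r^2}/r>0$, expansion at $r=\kappa$ gives (12). ∎

## Appendix C. Proof of Lemma 11 for Variable Diffusivity

Let $n$ be large. By Lemma 10, $\lambda=\lambda_n\asymp n^2$. The constants $C,c>0$ below depend only on $\alpha$.

*Step 1: many zeros of $\Pi$ have size comparable to $\lambda$.* By (P2), $a_j^m\xi_j^*=q(a_j)$ with $\deg q\le n$. Here $q\ne0$, because $\xi^*$ has at least two nonzero entries.

Take the first $3n$ intervals $[a_{j+1},a_j]$ that lie in $(-\infty,-\lambda]$. By (5), they lie in $[-C\lambda,-\lambda]$. At least $n$ of them contain no zero of $q$. For each of these, $\xi_j^*\xi_{j+1}^*>0$, so $R_{\xi^*}$ vanishes in its interior. Hence at least $n$ of the $\beta_k$ lie in $[\lambda,C\lambda]$.

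*Step 2: choice of a comparison point.* Put $a_0=\lambda$. The condition $-a_j\in[a_2,a_0]$ means that $\mu_j\in[2\lambda-\mu_2,2\lambda]$. The gaps between the $\mu_j$ tend to infinity, so for large $n$ this holds for at most one $j\ge1$. Choose $r\in\{1,2\}$ such that $(a_r,a_{r-1})$ contains no $-a_j$, and put $b=a_{r-1}$.

*Step 3: comparison of the terms.* For odd $i<m$, (10) and $e_m=0$ give

$$
e_i=\sum_{j\ge1}\gamma_j\Pi(a_j)^2\,a_j^i\big(1-(a_j/b)^{m-i}\big).
$$

All $a_j$ with $j\ge1$ are at most $b$, and $m-i$ is even. So a term can be negative only if $-b<a_j<0$. By Step 2, this forces $-a_r\le a_j<0$.

For such $j$, we have $|\beta+a_j|\le\beta+a_r$ for every $\beta>0$. Since $a_r\ge\lambda/2$, we also have $|\beta+a_j|\le\beta\le e^{-c}(\beta+a_r)$ for $\beta\in[\lambda,C\lambda]$. Step 1 now gives $|\Pi(a_j)|\le e^{-cn}\Pi(a_r)$. As $\sum_{\mu_j\le2\lambda}\gamma_j\lesssim n^3$, the total size of the negative terms is at most a constant times

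$$
n^3e^{-2cn}a_r^i\,\Pi(a_r)^2.
$$

Since $b-a_r\ge\min(\mu_1,\mu_2-\mu_1)$, the single term $j=r$ is at least

$$
\gamma_r\,(1-a_r/b)\,a_r^i\,\Pi(a_r)^2\gtrsim n^{-2}a_r^i\,\Pi(a_r)^2.
$$

Both estimates are uniform in $i$. Hence $e_i>0$ for every odd $i<m$ once $n$ is sufficiently large. ∎
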